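# A cube root law for the breakdown point of the minimum density power divergence estimator in fixed design regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimum density power divergence estimator of normal regression coefficients has a high breakdown point when the contamination of every response drifts away from the model. We keep the same contamination proportion at every design point, but allow arbitrary contaminating distributions. For a fixed tuning parameter $\alpha>0$, with $p\ge2$ and $n-p\to\infty$, the smallest breakdown point of the functional over full rank $n\times p$ designs is asymptotic to
$$\max\left\{(2e)^{1/3}(1+\alpha)^{-5/6}\,n^{-1/3},\ (1+\alpha)^{-1/2}(n-p)^{-1}\right\},$$
whether the scale is known or estimated simultaneously. For known scale we prove more. The law extends to a class of smooth bounded losses, and there is an exact formula when $p=2$. If the contamination is a second normal regression with the same variance, the breakdown point is $1/2$ for every design with $p\le2$, while its infimum is asymptotic to $(2e/n)^{1/3}$ for each fixed $p\ge3$. For fixed $p\ge 2$, the rate $n^{-1/3}$ is also the worst case threshold for breakdown in samples with randomly placed outliers.

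**AMS subject classifications:** Primary 62F35; secondary 62J05.

**Keywords and phrases:** Breakdown point, density power divergence, fixed design, redescending M-estimator.

## 1. Introduction

In many experiments the covariates are reliable, while each response has a small chance of being a gross error. The good data then form a large majority, in probability, at every design point. One would expect a robust estimator to remain bounded in this situation whatever the design may be.

Ghosh and Basu (2013) [4] extended the minimum density power divergence (DPD) estimator of Basu et al. (1998) [1] to independent non-homogeneous observations, and defined its breakdown point for exactly this kind of contamination. For normal regression with fixed scale they obtained the value $1/2$. Their condition (BP1) requires the contaminating distribution of *every* observation to become singular to the model, and their condition (BP3) limits its concentration.

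Later bounds rest on similar singularity conditions. Roy et al. (2023) [10] treat identically distributed data. Jana et al. (2025) [7] treat general non-homogeneous models and obtain, under further conditions, bounds such as $\alpha/(1+\alpha)$ and $1/2$ which do not involve the design. Ghosh and Jana (2026) [5] consider regression neural networks. For arbitrary contamination, Huber (1984) [6] computed the breakdown point of a location M-estimator with bounded loss, which is typically a little below $1/2$.

We determine how much of this protection survives in regression when the singularity conditions are dropped. No positive constant is valid for all designs. The best guarantee has order $n^{-1/3}$ for fixed $p\ge2$, and we find its constant. Moderate outliers in a large group of observations produce a small bias. This bias can spoil the fit to all the good data in a small group, whose own parameter is then free to follow distant outliers.

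This differs from the familiar weakness of small groups when an adversary chooses which responses to replace (Müller, 1995 [9]; Mizera and Müller, 1999 [8]). There the outliers can be concentrated in one group, and every regression equivariant estimator suffers. Here they cannot, and least absolute deviations tolerates any proportion below $1/2$ at every design.

Contamination of randomly chosen responses has also been studied by Chen et al. (2020) [2] and Diakonikolas et al. (2026) [3], with estimation error as the criterion. The idea of magnifying a small bias through a few large covariates appears in the lower bound of [2] for *convex* losses. We use it against bounded losses, where it leads to actual breakdown at a fixed design.

Section 2 gives the definitions. Section 3 contains the main results, Section 4 deals with contamination from the model family, and Section 5 with finite samples. A comparison with other methods and some closing remarks follow in Sections 6 and 7. The proofs are collected in the Appendix.

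## 2. The minimum DPD functional and its breakdown point for fixed designs

A *design* is an $n\times p$ matrix $X$ of rank $p$, with rows $x_i^T$. The model is $Y_i\sim N(x_i^T\beta,\sigma^2)$. By equivariance we take the true values to be $\beta=0$ and $\sigma=1$. As in [4, Section 5], the contaminated distributions are
$$H_i=(1-\epsilon)N(0,1)+\epsilon K_i,\qquad i=1,\dots,n,\quad 0<\epsilon<1.$$

When the scale is known, the minimum DPD functional with parameter $\alpha>0$ maximizes
$$M(\beta)=\sum_{i=1}^n\int\kappa(y-x_i^T\beta)\,dH_i(y),\tag{2.1}$$
where $\kappa(r)=e^{-\alpha r^2/2}$; see [4, equation (6.2)]. More generally we allow any bounded loss $1-\kappa$ satisfying the following condition, which is assumed throughout.

**(K)** The function $\kappa$ is even and nonincreasing on $[0,\infty)$, has a bounded continuous second derivative, and satisfies $\kappa(0)=1$ and $r\kappa(r)\to0$ as $r\to\infty$.

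Tukey's biweight is another example. Maximizers of (2.1) always exist (Appendix A.1). We say that *breakdown occurs at level* $\epsilon$ if the maximizers form an unbounded set as $K_1,\dots,K_n$ vary. The infimum of these levels is $\epsilon^*(X)$, and
$$\epsilon^*_{n,p}=\inf_X\epsilon^*(X),$$
the infimum being over all $n\times p$ designs. In our constructions every maximizer diverges, so the treatment of ties is immaterial.

With $Z$ standard normal, put
$$A(t)=E\kappa(Z-t),\qquad a=A(0),\qquad b=-A''(0),\qquad \lambda=\max|\kappa'|.$$
For the DPD,
$$a=(1+\alpha)^{-1/2},\qquad A(t)=ae^{-\alpha a^2t^2/2},\qquad b=\alpha a^3,\qquad\lambda^2=\alpha/e.\tag{2.2}$$

When the scale is unknown, the minimum DPD functional maximizes
$$J(\beta,\sigma)=\sigma^{-\alpha}\left\{n^{-1}M_\sigma(\beta)-\alpha a^3\right\},\tag{2.3}$$
where $M_\sigma$ is (2.1) with $\kappa_\sigma(r)=\kappa(r/\sigma)$ in place of $\kappa$. Breakdown then means that a maximizer may fail to exist, or that the maximizers are not confined to a compact subset of $\mathbb R^p\times(0,\infty)$.

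## 3. Breakdown point under arbitrary contamination

### 3.1. Bounds for a given sample size

Two quantities govern the problem:
$$G(\epsilon)=\sup_{t,y}\Big[(1-\epsilon)\{A(t)-a\}+\epsilon\{\kappa(y-t)-\kappa(y)\}\Big],\qquad \ell(\epsilon)=(1-\epsilon)a-\epsilon.$$
The first is the most that one term of (2.1) can gain when its fitted value leaves the truth. The second is the least that it loses when its fitted value goes to infinity.

The function $G$ is continuous and nondecreasing, with $G(0)=0$. Hence for $0<\tau\le1$ the equation
$$(1-\tau)G(\epsilon)=\tau\ell(\epsilon)$$
has a unique root $w(\tau)$. This root is positive, continuous and nondecreasing in $\tau$, and $w(1)=a/(1+a)$.

Let $\nu(X)$ be the least number of nonzero entries of $Xv$ over $v\ne0$. Then $1\le\nu(X)\le n-p+1$, and $n-\nu(X)$ is the design characteristic used in [8, 9].

**Theorem 3.1.** *Let the scale be known.*

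*(i) For every design,*
$$\epsilon^*(X)\ \ge\min_{\nu(X)\le s\le n-p+1}\max\left\{\frac a{a+s},\ w\Big(\frac sn\Big)\right\},$$
*where $s$ runs over the integers.*

*(ii) For $p=2$ and all integers $1\le k\le n-1$,*
$$\inf_{X:\ \nu(X)\ge k}\epsilon^*(X)=\min_{k\le s\le n-1}\max\left\{\frac a{a+s},\ w\Big(\frac sn\Big)\right\}.$$

The extremal designs in part (ii) consist of
$$n-s\ \text{ rows }(1,0)\qquad\text{and the }s\text{ rows }(Lj,1),\quad j=1,\dots,s,\tag{3.1}$$
with $L$ large.

**Remark 3.1.** For the location model the bound in (i) is $a/(1+a)$, the population form of Huber's value [6]. The bound approaches the same value when any $p$ rows of $X$ are linearly independent and $p/n\to0$.

**Remark 3.2.** Take the DPD with $\alpha=0.5$ and $\epsilon=0.1$. The choice $t=0.17$, $y=1.5$ gives $G(\epsilon)>0.0037$, while $\ell(\epsilon)<0.635$ and $a/(a+8)<0.1$. The proof of (ii) then shows that (3.1), with $s=8$, $n=1408$ and $L$ large, breaks down under 10% contamination.

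### 3.2. The cube root law

For small $\epsilon$ we have $G(\epsilon)\sim\lambda^2\epsilon^2/(2b)$. The outliers in a group of size $s$ outweigh one good observation when $s\epsilon>a$. The gain from the other observations pays for abandoning the group when $nG(\epsilon)>sa$, approximately. Eliminating $s$ suggests the following result.

**Theorem 3.2.** *Let the scale be known and put $C=(2a^2b/\lambda^2)^{1/3}$. Along any sequence of pairs $(n,p)$ with $p\ge2$ and $n-p\to\infty$,*
$$\epsilon^*_{n,p}\sim\max\left\{Cn^{-1/3},\ \frac a{n-p}\right\}.\tag{3.2}$$
*For $p\ge3$ this remains true if only designs with an intercept are admitted.*

**Theorem 3.3.** *Fix $\alpha>0$. The conclusions of Theorem 3.2 also hold for the simultaneous minimum DPD functional (2.3), with*
$$C=(2e)^{1/3}(1+\alpha)^{-5/6},\qquad a=(1+\alpha)^{-1/2}.$$
*In the examples giving the upper bound, the regression coefficients diverge while the scale stays in $[1/2,3/2]$.*

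TABLE 1. *The constants in (3.2) for the DPD, and the asymptotic relative efficiency (in percent) of the coefficient estimator from [4].*

| $\alpha$ | 0.10 | 0.25 | 0.50 | 0.75 | 1.00 |
|---|---|---|---|---|---|
| $C$ | 1.62 | 1.46 | 1.25 | 1.10 | 0.99 |
| $a$ | 0.95 | 0.89 | 0.82 | 0.76 | 0.71 |
| ARE | 98.8 | 94.1 | 83.8 | 73.8 | 65.0 |

Both constants decrease with $\alpha$. By this criterion, a larger tuning parameter costs efficiency and robustness together.

### 3.3. Designs with bounded leverage

The asymptotic theory of [4] assumes, as part of its condition (R2), that for some constant $\Lambda$
$$n\max_i x_i^T(X^TX)^{-1}x_i\le\Lambda.\tag{3.3}$$

**Corollary 3.4.** *Let the scale be known and $\Lambda>5$. The infimum of $\epsilon^*(X)$ over designs of all sizes satisfying (3.3) lies between $w(1/\Lambda)$ and $w(4/\Lambda)$. Moreover, $w(\tau)\sim(2ab\tau)^{1/2}/\lambda$ as $\tau\to0$.*

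Thus (3.3) gives a guarantee of exact order $\Lambda^{-1/2}$, with no condition on the contamination. Replicating a design does not change the functional. Consequently, breakdown points below any given positive number occur along sequences of designs satisfying both regularity conditions (R1) and (R2) of [4].

## 4. Breakdown point under contamination from the model family

One might suspect that the preceding results need highly concentrated or carefully coordinated outliers. We therefore restrict the contamination to
$$K_i=N(x_i^T\gamma,1),\qquad\gamma\in\mathbb R^p.$$
The data then follow a mixture of two regressions with equal variances. Let $\epsilon^{\rm mod}(X)$ be the breakdown point when only $\gamma$ varies, and put $\lambda_A=\max|A'|$.

**Theorem 4.1.** *Let the scale be known.*

*(i) If $p\le2$, then $\epsilon^{\rm mod}(X)=1/2$ for every design.*

*(ii) For fixed $p\ge3$, as $n\to\infty$,*
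$$\inf_X\epsilon^{\rm mod}(X)\sim\left(\frac{2ab}{\lambda_A^2\,n}\right)^{1/3}.$$
*For the DPD the right side is $(2e/n)^{1/3}$, for every $\alpha>0$.*

**Remark 4.1.** The last paragraph of [4, Section 6.4] asserts the value $1/2$ for this contamination whenever $|\gamma_m|\to\infty$. That assertion is true for $p\le2$ and false for $p\ge3$. The difficulty is that $|\gamma_m|\to\infty$ does not force $|x_i^T\gamma_m|\to\infty$ for every $i$, so (BP1) can fail even though (BP3) holds. Theorem 6.4 of [4], which assumes (BP1), is not contradicted.

## 5. Breakdown of the estimator in finite samples

We now turn to the estimator computed from one response at each design point. Let $Z_1,\dots,Z_n$ be independent standard normal variables. Each index belongs to a set $\mathcal C$ with probability $\epsilon\le1/2$, independently of everything else. The response $Y_i$ equals $Z_i$ for $i\notin\mathcal C$ and is arbitrary for $i\in\mathcal C$. The scale is known, and the estimator maximizes $\sum_i\kappa(Y_i-x_i^T\beta)$.

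Consider the event that the maximizers form an unbounded set as $(Y_i)_{i\in\mathcal C}$ varies. Let $\pi_{n,p}(\epsilon)$ be the supremum of its probability over $n\times p$ designs.

**Theorem 5.1.** *There is a constant $c$, depending only on $\kappa$, such that for $n\ge2$*
$$\pi_{n,p}(\epsilon)\le c\,p\,\epsilon\,(n\epsilon^2+p\ln n)+2/n.\tag{5.1}$$
*For fixed $p\ge2$, we have $\pi_{n,p}(\epsilon_n)\to0$ if $n\epsilon_n^3\to0$, and $\pi_{n,p}(\epsilon_n)\to1$ if $n\epsilon_n^3\to\infty$.*

## 6. Comparison with other methods

The least absolute deviations functional minimizes $\sum_i\int(|y-x_i^T\beta|-|y|)\,dH_i(y)$. Since $E|Z-t|\ge|t|$, the $i$-th term is at least $(1-2\epsilon)|x_i^T\beta|-E|Z|$. Comparison with $\beta=0$ shows that every minimizer satisfies
$$\frac1n\sum_i|x_i^T\beta|\le\frac{E|Z|}{1-2\epsilon},\qquad\epsilon<\tfrac12.$$
This functional therefore does not break down below $1/2$ at any design. For the present contamination model, the worst case ranking of bounded losses and least absolute deviations is the reverse of the customary one. This comparison concerns boundedness only. Convex losses can still have a large prediction error at unfavourable designs [2].

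## 7. Concluding remarks

The known design-free breakdown bounds for minimum DPD regression cannot be extended to arbitrary contamination, and (3.2) is the best asymptotic replacement. The unfavourable designs are special. They contain a small group with a parameter of its own and a widely spread covariate. Theorem 3.1(i) and Corollary 3.4 quantify the protection available, for known scale, when no such small group is present.

All our results concern global optimizers under normal errors. Apart from Theorem 3.3 they assume a known scale, and we have not proved their analogues for an estimated scale.

## Appendix A: Proofs of the results

### A.1. Preliminaries

**Expansions.** Positive constants $c,c'$ depend only on $\kappa$ and may change between occurrences. The estimates (A.1)–(A.4) also hold for $\kappa_\sigma$, uniformly in $\sigma\in[1/2,3/2]$. The corresponding constants $a_\sigma,b_\sigma,\lambda_\sigma$ are continuous in $\sigma$.

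Since $\kappa$ is a mixture of indicators of symmetric intervals, $A$ is positive, even and strictly decreasing on $[0,\infty)$. As a Gaussian convolution, it has bounded derivatives of every order. Also $b=E[(1-Z^2)\kappa(Z)]>0$, because this is the covariance of two nonconstant nonincreasing functions of $|Z|$. Together with (K), these facts give
$$A(t)=a-\tfrac12bt^2+O(t^4),\qquad a-A(t)\ge c\min(t^2,1),\qquad \lim_{t\to\infty}tA(t)=0.\tag{A.1}$$
The function $\kappa'$ is integrable and Lipschitz, so it vanishes at infinity. Hence there is $y_0>0$ with $\kappa'(y_0)=-\lambda$, and necessarily $\kappa(y_0)>0$.

For a given $y$, write
$$F(t)=(1-\epsilon)A(t)+\epsilon\kappa(y-t),\qquad F^*=\max F=F(t^*).\tag{A.2}$$
With $\mu=-\kappa'(y)$, evaluation at $t=\mu\epsilon/b$ gives
$$F^*-F(0)\ge\mu^2\epsilon^2/(2b)-O(\epsilon^3).\tag{A.3}$$
On the other hand,
$$F(t)-F(0)\le\epsilon\min(\lambda|t|,1)-(1-\epsilon)\{a-A(t)\}.$$
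By (A.1), $t^*=O(\epsilon)$ as $\epsilon\to0$, uniformly in $y$. For such $t$ the last bound is at most $\lambda^2\epsilon^2/(2b)+O(\epsilon^3)$. Taking $y=y_0$ in (A.3), we conclude that
$$G(\epsilon)=\lambda^2\epsilon^2/(2b)+O(\epsilon^3).\tag{A.4}$$

**Splitting a sequence.** Any sequence $\beta_m$ has a subsequence along which $x_i^T\beta_m$ converges for $i$ in a set $I$, and $|x_i^T\beta_m|\to\infty$ for $i$ in the complement $S$. Let $X_I$ consist of the rows in $I$. No $x_j$ with $j\in S$ lies in the row space of $X_I$. If $|\beta_m|\to\infty$, then $S$ is nonempty.

Apply this to a maximizing sequence for a fixed $M$. The limit of $X_I\beta_m$ equals $X_I\beta'$ for some $\beta'$. The terms in $S$ tend to zero, and they are nonnegative at $\beta'$. So $\beta'$ is a maximizer.

**Producing breakdown.** Let $M_m$ be the objective function under the $m$-th of a sequence of contaminations. Suppose that
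$$M_m\to M^\infty\ \text{uniformly on bounded sets},\qquad \sup M^\infty<\liminf_m\max M_m.\tag{A.5}$$
Then all maximizers of $M_m$ eventually leave every bounded set. Since $\kappa$ is Lipschitz, point masses in such a construction may be replaced by normal densities whose variances tend to zero.

### A.2. Proof of Theorem 3.1

*Proof of (i).* Let $|\beta_m|\to\infty$ with $M_m(\beta_m)\ge\max M_m-o(1)$. Split the sequence as above and put $s=|S|$. The null space of $X_I$ has dimension
$$r\ge\max\{1,\ p-n+s\},$$
and in particular $s\ge\nu(X)$.

First compare $\beta_m$ with $0$. Each term in $I$ gains at most $G(\epsilon)$. Each term in $S$ is at most $\epsilon+o(1)$ at $\beta_m$, and at least $(1-\epsilon)a$ at $0$. Hence
$$(n-s)G(\epsilon)\ge s\ell(\epsilon),\tag{A.6}$$
that is, $\epsilon\ge w(s/n)$.

Next choose $r$ rows in $S$ which together with the rows of $X_I$ span $\mathbb R^p$. By adding to $\beta_m$ a null vector of $X_I$, we can make the fitted values in these rows zero. The terms in $I$ do not change, and the terms in $S$ now sum to at least $r(1-\epsilon)a$. Hence
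$$s\epsilon\ge r(1-\epsilon)a.\tag{A.7}$$

If $s\le s_0:=n-p+1$, then (A.6) and (A.7) give the claim. If $s>s_0$, then
$$s/r\le s/(s-s_0+1)\le s_0.$$
So $\epsilon\ge a/(a+s_0)$ and $\epsilon\ge w(s/n)\ge w(s_0/n)$, which again gives the claim. □

*Proof of (ii).* Fix $s$ with $k\le s\le n-1$, and put $N=n-s$. The design (3.1) has $\nu(X)=s$. Let $\epsilon>\max\{a/(a+s),w(s/n)\}$, so that
$$s\epsilon>(1-\epsilon)a,\qquad NG(\epsilon)>s\ell(\epsilon).$$
Choose $y$ in (A.2) with $N\{F^*-F(0)\}>s\ell(\epsilon)$. By continuity there is $\delta>0$ such that
$$\max_{|t|\le\delta}NF(t)+s(1-\epsilon)a<NF^*+s\epsilon.\tag{A.8}$$

Contaminate the first $N$ responses at the point $y$, and the $j$-th of the others at $Ljt^*+m$. Then $M_m(t^*,m)\ge NF^*+s\epsilon$, while
$$M^\infty(t,z)=NF(t)+(1-\epsilon)\sum_{j=1}^sA(Ljt+z).$$
For $|t|\le\delta$ this is at most the left side of (A.8). For $|t|>\delta$, at most one of the numbers $Ljt+z$ has absolute value below $L\delta/2$. Therefore
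$$M^\infty(t,z)\le NF^*+(1-\epsilon)a+sA(L\delta/2),$$
which is less than $NF^*+s\epsilon$ for large $L$. Thus (A.5) holds, and part (i) gives the reverse inequality. □

### A.3. Proof of Theorems 3.2 and 3.3

**Lemma A.1.** *For the DPD and each $h\in(0,1/2]$ there is $\epsilon_0>0$ with the following property. For $\epsilon\le\epsilon_0$, every design and every contamination, $J$ has a maximizer, and all its maximizers have $\sigma\in\Sigma=[1-h,1+h]$.*

*Proof.* Here $a_\sigma=\sigma/(\sigma^2+\alpha)^{1/2}$. Put $q(\sigma)=\sigma^{-\alpha}(a_\sigma-\alpha a^3)$. Then
$$J(\beta,\sigma)\le q(\sigma)+\epsilon\sigma^{-\alpha},\qquad J(0,1)\ge q(1)-\epsilon,\qquad q(1)=a^3.$$
The difference $q(1)-q(\sigma)$ is a positive multiple of the DPD between $N(0,1)$ and $N(0,\sigma^2)$. So $q$ has its only maximum at $1$. Also $q(\sigma)\to0$ as $\sigma\to\infty$.

Choose $\sigma_1>0$ with $a_{\sigma_1}\le\alpha a^3/2$. If $\epsilon\le\alpha a^3/2$, then $J\le0$ for $\sigma\le\sigma_1$. For $\sigma\ge\sigma_1$ we have $J\le q(\sigma)+\epsilon\sigma_1^{-\alpha}$. Hence, for small $\epsilon$, the supremum of $J$ over $\sigma\notin\Sigma$ is less than $J(0,1)$.

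Finally, $\sigma\mapsto\kappa_\sigma$ is continuous in the supremum norm. So $\max_\beta J(\beta,\sigma)$ is continuous and attains its maximum on $\Sigma$. □

We treat the two theorems together. For known scale, read $h=0$ and $\Sigma=\{1\}$. Let $\rho_{n,p}$ denote the right side of (3.2), which tends to zero.

*Proof of the lower bound.* Suppose that, along a subsequence, breakdown occurs at levels $\epsilon\le(1-\eta)\rho_{n,p}$ for a fixed $\eta>0$. Then $\epsilon\to0$.

Consider one such design with $\epsilon$ small. There are maximizers with $|\beta_m|\to\infty$ and $\sigma_m\to\sigma\in\Sigma$; for unknown scale this follows from Lemma A.1. The $\beta_m$ maximize the objective with kernel $\kappa_\sigma$ up to $o(1)$, so the proof of Theorem 3.1(i) applies to that kernel. It yields
$$(n-p+1)\epsilon\ge(1-\epsilon)a_\sigma,\qquad n\epsilon\,G_\sigma(\epsilon)\ge(1-\epsilon)a_\sigma\ell_\sigma(\epsilon).$$
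By (A.4),
$$\epsilon\ge(1-o(1))\max\left\{\Big(\frac{2a_\sigma^2b_\sigma}{\lambda_\sigma^2n}\Big)^{1/3},\ \frac{a_\sigma}{n-p}\right\}.$$
This is a contradiction if $h$ is small enough. □

*Proof of the upper bound.* Fix $\eta\in(0,1)$ and set
$$\epsilon=(1+\eta)^2\rho_{n,p},\qquad s=\lceil(1+\eta)a/\epsilon\rceil,\qquad N=n-s.$$
Then $s\le n-p+1$, $s\to\infty$ and $s=O(n^{1/3})$. Let $B$ be the largest even integer not exceeding $N/s$. Since $B\sim n\epsilon/\{(1+\eta)a\}$,
$$B\lambda^2\epsilon^2/(2b)\ge(1-o(1))(1+\eta)^5a.\tag{A.9}$$

Put $\mu_\sigma=-\kappa_\sigma'(y_0)$. Take $h$ so small that, on $\Sigma$,
$$a_\sigma\le(1+\tfrac\eta2)a,\qquad \mu_\sigma>0,\qquad \frac{\mu_\sigma^2}{b_\sigma}\ge\frac{\lambda^2}{(1+\eta)b},\qquad\kappa_\sigma(y_0)\ge\tfrac12\kappa(y_0).$$
Let $F_\sigma,F_\sigma^*,t_\sigma^*$ be given by (A.2) with kernel $\kappa_\sigma$ and $y=y_0$. From now on $n-p$ is sufficiently large, and all inequalities hold for every $\sigma\in\Sigma$.

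*Step 1: blocks of $B$ observations.* By (A.3) and (A.9),
$$B\{F^*_\sigma-F_\sigma(0)\}\ge(1+\eta)a.\tag{A.10}$$
By (A.1) and the bounds on $\kappa'$ and $\kappa''$,
$$F_\sigma(t)-F_\sigma(0)-\epsilon\mu_\sigma t\le-c\min(t^2,1)+c'\epsilon\min(t^2,|t|).$$
With $R=c/(c'\epsilon)\ge1$, it follows that
$$F_\sigma(t)\le F_\sigma(0)+\epsilon\mu_\sigma t\qquad(|t|\le R).\tag{A.11}$$
For $|t|>R$ we have $F_\sigma(t)\le A_\sigma(R)+\epsilon\kappa_\sigma(R-y_0)=o(\epsilon)$. Since $F_\sigma^*\ge(1-\epsilon)a_\sigma+\epsilon\kappa_\sigma(y_0)$, this gives
$$F_\sigma^*-F_\sigma(t)\ge(1-\epsilon)a_\sigma\qquad(|t|>R).\tag{A.12}$$

Choose $\delta>0$ with $B\epsilon\mu_\sigma\delta\le\eta a/2$. Call a block of numbers $\theta_1,\dots,\theta_B$ *shifted* if all $|\theta_i|\le R$ and their mean exceeds $\delta$ in absolute value. A block which is not shifted satisfies
$$\sum_{i=1}^B\{F^*_\sigma-F_\sigma(\theta_i)\}\ge(1-\epsilon)a_\sigma.\tag{A.13}$$
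Indeed, if some $|\theta_i|>R$, this follows from (A.12), as all summands are nonnegative. Otherwise, summing (A.11) and using (A.10) bounds the left side below by $(1+\eta/2)a\ge a_\sigma$.

*Step 2: the design.* Choose $T>0$ with $sA_\sigma(T)\le\eta a/4$, and then $L\ge1$ with $L\delta-R\ge2T$. Among the first $N$ indices select $s$ disjoint blocks of size $B$. Assign signs $\omega_i=\pm1$, $i\le N$, which sum to zero on each block.

Let $V$ consist of the vectors $d\in\mathbb R^n$ of the form
$$d_i=\omega_i\theta_i\quad(i\le N),\qquad d_{N+j}=L^j\bar\theta_j+z\quad(j\le s).$$
Here $\theta\in\mathbb R^N$, $z\in\mathbb R$, and $\bar\theta_j$ is the mean of $\theta$ over block $j$. The space $V$ has dimension $N+1\ge p$. It contains

- the vector $u$ given by $\theta\equiv1$, $z=0$;
- the vector $v$ given by $\theta\equiv0$, $z=1$;
- the vector of ones, given by $\theta=\omega$, $z=1$.

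Let the columns of $X$ be $p$ linearly independent vectors of $V$ which include $u$, $v$ and, if $p\ge3$, the vector of ones.

*Step 3: the contamination.* For known scale put $\sigma_0=1$. Otherwise let $\sigma_0$ maximize
$$P(\sigma)=\sigma^{-\alpha}\{(NF^*_\sigma+s\epsilon)/n-\alpha a^3\}$$
over $\Sigma$. Contaminate response $i\le N$ at $\omega_iy_0$, and response $N+j$ at $L^jt^*_{\sigma_0}+m$. At the parameter with $X\beta=t^*_{\sigma_0}u+mv$,
$$M_{\sigma_0,m}(\beta)\ge NF^*_{\sigma_0}+s\epsilon.\tag{A.14}$$
As $m\to\infty$, uniformly for bounded $\beta$ and $\sigma\in\Sigma$, the objective $M_{\sigma,m}$ tends to
$$M_\sigma^\infty=\sum_{i\le N}F_\sigma(\theta_i)+(1-\epsilon)\sum_{j\le s}A_\sigma(d_{N+j}),\qquad d=X\beta.$$

If block $j$ is not shifted, its deficit (A.13) cancels the $j$-th term of the second sum. If blocks $j<j'$ are both shifted, then
$$|d_{N+j'}-d_{N+j}|\ge L^j(L\delta-R)\ge2T.$$
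So at most one shifted block has $|d_{N+j}|<T$. For all $\beta$ we obtain
$$M^\infty_\sigma\le NF^*_\sigma+a_\sigma+sA_\sigma(T)\le NF_\sigma^*+s\epsilon-\eta a/4.\tag{A.15}$$

For known scale, (A.14) and (A.15) verify (A.5). For unknown scale they give $\max J_m\ge P(\sigma_0)$. They also show that, for bounded $\beta$ and $\sigma\in\Sigma$, the function $J_m$ converges uniformly to a limit not exceeding
$$P(\sigma_0)-(1+h)^{-\alpha}\eta a/(4n).$$
By Lemma A.1, all maximizers have $\sigma_m\in\Sigma$, and hence $|\beta_m|\to\infty$. In both cases breakdown occurs at level $(1+\eta)^2\rho_{n,p}$, and $\eta$ was arbitrary. □

### A.4. Proof of Corollary 3.4

A unit vector $d$ in the column space of $X$ satisfies $d_i^2\le x_i^T(X^TX)^{-1}x_i\le\Lambda/n$. Thus $\nu(X)\ge n/\Lambda$, and Theorem 3.1(i) gives the lower bound.

For the design (3.1) with $s\ge2$, put $\bar\jmath=(s+1)/2$. The first $n-s$ leverages are at most $1/(n-s)$. The others are at most
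$$\frac1s+\frac{\max_j(j-\bar\jmath)^2}{\sum_j(j-\bar\jmath)^2}\le\frac4s,$$
whatever $L$ is. With $s=\lceil4n/\Lambda\rceil$ and $\Lambda>5$, condition (3.3) therefore holds for large $n$. The proof of Theorem 3.1(ii), with $n\to\infty$, gives the upper bound.

Finally, $G$ is positive on $(0,1)$, so $w(\tau)\to0$ as $\tau\to0$. The expansion of $w$ then follows from (A.4). □

### A.5. Proof of Theorem 4.1

Put $U(\beta)=\sum_iA(x_i^T\beta)$. This function is even, and
$$M(\beta)=(1-\epsilon)U(\beta)+\epsilon U(\beta-\gamma).$$

*Proof of (i).* Zero rows contribute constants and may be deleted. Let $\epsilon<1/2$. Since
$$M(\beta)-M(\gamma-\beta)=(1-2\epsilon)\{U(\beta)-U(\beta-\gamma)\},$$
every maximizer satisfies
$$U(\beta)\ge U(\beta-\gamma).\tag{A.16}$$
In particular, $U(\beta)\ge M(\beta)\ge M(0)\ge(1-\epsilon)na$.

Suppose that maximizers $\beta_m$, corresponding to $\gamma_m$, diverge. Split the sequence. The last inequality shows that $I$ is nonempty, so $p=2$ and $X_I$ has rank one. After a linear change of parameters, $x_i=(c_i,0)$ for $i\in I$, and $x_j=(c_j,c_j')$ with $c_j'\ne0$ for $j\in S$. Write $\beta_m=(t_m,z_m)$ and $\beta_m-\gamma_m=(t_m',z_m')$, and define
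$$W(t)=\sup_z\sum_{j\in S}A(c_jt+c_j'z),\qquad Q_m=\sum_{j\in S}A(c_jt_m'+c_j'z_m')\le W(t_m').$$
We have $W\ge a$. Multiplying $(t,z)$ by a number in $[-1,1]$ cannot decrease any summand, so $W$ is a nonincreasing function of $|t|$.

Changing only the second coordinate of $\beta_m$ leaves the terms in $I$ unchanged. Optimality therefore gives
$$\epsilon Q_m+o(1)\ge(1-\epsilon)W(t_m).$$
For large $m$ it follows that $W(t_m')\ge Q_m>W(t_m)\ge a$, and hence $|t_m'|<|t_m|$. But then
$$U(\beta_m-\gamma_m)\ge\sum_{i\in I}A(c_it_m)+a=U(\beta_m)+a-o(1),$$
contrary to (A.16). So there is no breakdown below $1/2$.

For $\epsilon>1/2$, a vector $\beta$ is a maximizer at level $\epsilon$ exactly when $\gamma-\beta$ is one at level $1-\epsilon$. The maximizers thus stay within a bounded distance of $\gamma$ and diverge with it. □

*Proof of (ii).* Each contaminating term is now at most $\epsilon a$. Let $\tilde G$ be defined like $G$, with $A(y-t)-A(y)$ in place of $\kappa(y-t)-\kappa(y)$. The argument for (A.4) gives $\tilde G(\epsilon)\sim\lambda_A^2\epsilon^2/(2b)$. The comparisons (A.6) and (A.7) become
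$$(n-s)\tilde G(\epsilon)\ge s(1-2\epsilon)a,\qquad s\epsilon\ge1-\epsilon.$$
Eliminating $s$ proves the lower bound.

For the upper bound, fix $\eta>0$ and put
$$\epsilon=(1+\eta)\{2ab/(\lambda_A^2n)\}^{1/3},\qquad s=\lceil1/\epsilon\rceil,\qquad N=n-3s-(p-3).$$
Give $p-3$ observations a parameter each, used in no other row. They separate from the problem and will be ignored.

Choose $y$ with $A'(y)=-\lambda_A$, and let $F_1(t)=(1-\epsilon)A(t)+\epsilon A(y-t)$ have its maximum $F_1^*$ at $t_1$. As in (A.3), $N\{F_1^*-F_1(0)\}>sa$ for large $n$. We may also assume $\epsilon\le1/8$. Choose $\delta>0$ with
$$N\{F_1^*-F_1(t)\}\ge sa\qquad(|t|\le2\delta).\tag{A.17}$$

Choose $R>0$ with $A(R)\le a/4$. Let $F_2(t)=(1-\epsilon)A(t)+\epsilon A(y'-t)$ have its maximum $F_2^*$ at $t_2$. For any $y'$ we have $F_2^*\ge7a/8$, and $F_2(t)\le3a/8$ when $|t|>R$. Thus $|t_2|\le R$ and
$$2s\{F_2^*-F_2(t)\}\ge sa\qquad(|t|>R).\tag{A.18}$$
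Fix $y'$ so large that $\xi=(y-t_1)/(y'-t_2)$ satisfies $|\xi|R\le\delta$.

The design has $N$ rows $(1,0,0)$, $2s$ rows $(0,1,0)$, and the rows $(Lj,-Lj\xi,1)$ for $j=1,\dots,s$. Take $\gamma_m=(y,y',m)$ and put $D=NF_1^*+2sF_2^*$. The vector $(t_1,t_2,m)$ has the same fitted values as $\gamma_m$ in the last $s$ rows. Hence
$$\max M_m\ge D+s\epsilon a\ge D+a.$$
On the other hand,
$$M^\infty(\beta)=NF_1(\beta_1)+2sF_2(\beta_2)+(1-\epsilon)\sum_{j=1}^sA\big(Lj(\beta_1-\xi\beta_2)+\beta_3\big).$$
If $|\beta_1|\le2\delta$ or $|\beta_2|>R$, this is at most $D$, by (A.17) or (A.18). Otherwise $|\beta_1-\xi\beta_2|>\delta$, and
$$M^\infty(\beta)\le D+(1-\epsilon)a+sA(L\delta/2).$$
For large $L$ this is less than $D+a$, so (A.5) holds. □

### A.6. Proof of Theorem 5.1

*Proof of (5.1).* Put $\lambda_1=\max(\lambda,1)$. For $d\in\mathbb R^n$ define
$$D(d)=\sum_{i\notin\mathcal C}\{\kappa(Z_i-d_i)-\kappa(Z_i)\}+\lambda_1\sum_{i\in\mathcal C}\min(|d_i|,1),\qquad Q(d)=\sum_i\min(d_i^2,1).$$
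Whatever the outliers are, every maximizer satisfies $D(X\beta)\ge0$.

For fixed $d$, the variable $D(d)$ is a sum of $n$ independent terms, the $i$-th bounded in absolute value by $\lambda_1\min(|d_i|,1)$. Its variance is at most $\lambda_1^2Q$. By (A.1) and the Cauchy–Schwarz inequality, its mean is at most $-cQ+\lambda_1\epsilon\sqrt{nQ}$. Bernstein's inequality bounds its upper deviation by $c'(\sqrt{tQ}+t)$ with probability at least $1-e^{-t}$. Absorbing the square roots, we get with that probability
$$D(d)\le-cQ(d)+c'(n\epsilon^2+t).\tag{A.19}$$

Let $\tilde d$ be obtained from $d$ by truncating each entry to $[-2n,2n]$ and rounding it towards zero to a multiple of $1/n$. For $d=X\beta$, it is determined by the signs of $H=n(4n^2+1)$ affine functions of $\beta$. By the standard bound for hyperplane arrangements, there are at most $(2H+1)^p\le n^{7p}$ sign patterns.

Take $t=8p\ln n$. With probability at least $1-2/n$, inequality (A.19) holds for all these $\tilde d$, and $\max_i|Z_i|\le n$. On this event $|D(d)-D(\tilde d)|\le\lambda_1+n\kappa(n)\le c'$. Consequently every maximizer has at most
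$$k=c(n\epsilon^2+p\ln n)$$
fitted values of absolute value at least one.

Let $\mathcal U$ be the union of the supports of those vectors in the column space of $X$ which have at most $k$ nonzero entries. At most $p$ of these vectors span all of them, so $|\mathcal U|\le pk$. The set $\mathcal U$ is not random, and it meets $\mathcal C$ with probability at most $pk\epsilon$.

Suppose that the event above holds, that $\mathcal U\cap\mathcal C=\emptyset$, and that maximizers $\beta_m$ diverge. Split the sequence; then $|S|\le k$. For each $j\in S$ there is $v$ with $X_Iv=0$ and $x_j^Tv\ne0$. The vector $Xv$ is supported in $S$, so $j\in\mathcal U$. Thus $S$ contains no outlier, and its contribution to the objective tends to zero. Moving $\beta_m$ along $v$ until $Y_j$ is fitted exactly makes this contribution at least one and leaves the other terms unchanged. This contradiction proves (5.1), and with it the limit for $n\epsilon_n^3\to0$. □

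*Proof of the limit for $n\epsilon_n^3\to\infty$.* Outliers may take the clean values, so the breakdown probability is nondecreasing in $\epsilon$. We may therefore assume $\epsilon=\epsilon_n\le n^{-1/4}$. Put
$$s=\lfloor\lambda^2n\epsilon^2/(8b)\rfloor,\qquad N=n-s-(p-2).$$
Then $s=o(n)$ and $s\epsilon\to\infty$. Use $N$ rows $(1,0)$ and the $s$ rows $(Lj,1)$ with $L=4n^2$. The other $p-2$ observations have separate parameters and are ignored.

Let $F$ and $t^*$ be as in (A.2) with $y=y_0$. Place the outliers of the first group at $y_0$, and those of the second at $Ljt^*+m$. Write $\hat F(t)=\sum_{i\le N}\kappa(Y_i-t)$, which has mean $NF(t)$.

By (A.3), $\hat F(t^*)-\hat F(0)$ has mean at least $(4-o(1))s$. Its variance is at most $N\lambda^2t^{*2}=O(s)$. Since $\hat F$ is $N\lambda$-Lipschitz, with probability tending to one
$$\hat F(t)+s\le\hat F(t^*)\qquad(|t|\le1/n).\tag{A.20}$$

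The proportion of outliers tends to zero. By the uniform law of large numbers, $\hat F/N\to A$ uniformly on $\mathbb R$, and $\hat F''/N\to A''$ uniformly on compact sets, in probability. So, with probability tending to one, the maximum of $\hat F$ is attained in a fixed interval around $0$ which contains $t^*$ and on which $\hat F''\le-bN/2$. The variable $\hat F'(t^*)$ has mean zero and variance at most $N\lambda^2$. On this event, therefore,
$$\Delta:=\max\hat F-\hat F(t^*)\le\hat F'(t^*)^2/(bN)=O_P(1).$$

Suppose that $|\beta_1|>1/n$ and $\max_i|Z_i|\le n$. Then the residuals of the clean observations in the second group differ pairwise by at least $2n$. They contribute at most $1+s\kappa(n)\le2$ for large $n$. Together with (A.20), this shows that the limit of the objective as $m\to\infty$ is everywhere at most $\hat F(t^*)+\Delta+2$.

At $(t^*,m)$ the objective is at least $\hat F(t^*)$ plus the number of outliers in the second group. That number is binomial with mean $s\epsilon\to\infty$, so it exceeds $\Delta+2$ with probability tending to one. Thus (A.5) holds for the sample objective with probability tending to one. □

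## References

[1] Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika*, **85**, 549–559.

[2] Chen, S., Koehler, F., Moitra, A. and Yau, M. (2020). Online and distribution-free robustness: Regression and contextual bandits with Huber contamination. arXiv:2010.04157.

[3] Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.

[4] Ghosh, A. and Basu, A. (2013). Robust estimation for independent non-homogeneous observations using density power divergence with applications to linear regression. *Electron. J. Stat.*, **7**, 2420–2456.

[5] Ghosh, A. and Jana, S. (2026). Provably robust learning of regression neural networks using β-divergences. arXiv:2602.08933.

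[6] Huber, P. J. (1984). Finite sample breakdown of M- and P-estimators. *Ann. Statist.*, **12**, 119–126.

[7] Jana, S., Roy, S., Basu, A. and Ghosh, A. (2025). Asymptotic breakdown point analysis of the minimum density power divergence estimator under independent non-homogeneous setups. arXiv:2508.12426.

[8] Mizera, I. and Müller, C. H. (1999). Breakdown points and variation exponents of robust M-estimators in linear models. *Ann. Statist.*, **27**, 1164–1177.

[9] Müller, C. H. (1995). Breakdown points for designed experiments. *J. Statist. Plann. Inference*, **45**, 413–427.

[10] Roy, S., Sarkar, A., Ghosh, A. and Basu, A. (2023). Asymptotic breakdown point analysis for a general class of minimum divergence estimators. arXiv:2304.07466.
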